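# Non-Integrability of Spatial Singular Arcs in the Two-Body Problem, and the Logarithmic Exception

Claude

*Autonomous unpublished manuscript*

## Abstract

In a central gravity field, the planar singular arcs of the minimum-fuel problem can be integrated by quadratures. We ask whether this property survives an arbitrarily small departure from the plane, and for which laws of gravity. Consider an attractive analytic field and a circular orbit at which the orbital frequency has nonzero derivative with respect to the radius. We prove that, near this orbit, every meromorphic rotation-invariant first integral of the spatial singular flow depends on the two classical ones. When the final time is free, there is a further such integral if and only if the potential is, up to an additive constant, a multiple of $\log|r^2+\mathrm{const}|$. For the two-body problem, we obtain two stronger results whenever the classical vector integral is nonzero. The spatial equations cannot be reduced to quadratures, linear equations and first-order equations on any level of the classical integrals. Moreover, the only infinitesimal out-of-plane variations of a planar arc that are expressible by quadratures are rigid rotations.

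## 1. Introduction

A fuel-optimal trajectory may contain singular arcs, on which the switching function vanishes and the throttle takes intermediate values. Their study began with Lawden's spirals [2]. Robbins [3] found the higher-order necessary condition that they must satisfy (see also [4]). Marchal [5] treated three-dimensional arcs, and Archenti and Vinh [6] treated general central fields. Further particular solutions have since been found [7, 8].

Morelli, Giordano, Bonalli and Topputo [1] describe planar two-body singular arcs by a closed-form relation among three physical variables. They suggest that their results should carry over to three dimensions when inclinations are small, and that their approach applies to other dynamics. This leads to the following question. *Do singular arcs remain solvable in closed form when they leave the plane by an arbitrarily small amount, and does the answer depend on the law of gravity?*

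The closest result we know is the meromorphic non-integrability of the minimum-time Kepler problem, due to Orieux, Caillau, Combot and Féjoz [9]. It concerns full-thrust extremals and already holds in the plane, where the singular flow is integrable. To our knowledge, no obstruction to the integration of singular arcs has been proved.

We give three answers. First, near a circular orbit at which the orbital frequency has nonzero radial derivative, we determine all attractive analytic central fields that admit an additional meromorphic rotation-invariant integral. None admits one for fixed final time, and exactly the logarithmic potentials do for free final time. Second, in the two-body problem with nonzero vector integral, the spatial singular flow is irreducible in the sense that Casale [10] established for the first Painlevé equation. Third, along each planar two-body arc with nonzero vector integral, solvability by quadratures is already lost at first order in the inclination.

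The use of complex return maps and variational equations as obstructions goes back to Ziglin [11] and to Morales-Ruiz and Ramis [12]. Yagasaki [13] averages over complex loops in nearly integrable systems. The idea of proving irreducibility by degeneration to an elliptic equation comes from [10], which follows Drach.

Section 2 formulates the problem, Section 3 states and proves the results, and Section 4 concludes.

## 2. Problem Statement

Let $r=\|\mathbf r\|$, $u=r^2$ and $\mathbf v=\dot{\mathbf r}$. The spacecraft obeys

$$\ddot{\mathbf r}=-g(u)\,\mathbf r+a\,\mathbf n,\qquad a=cT_{\max}/m, \tag{1}$$

where $g>0$ is real analytic, $c$ is the throttle, $m$ is the mass and $\mathbf n$ is the thrust direction. In canonical units, the two-body problem is $g=u^{-3/2}$.

On a singular arc, the velocity costate is a constant nonzero multiple of $\mathbf n$. This follows from Lemmas 1 and 2 of [1], whose proofs do not involve $g$. The costate equations become

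$$\ddot{\mathbf n}=-g\,\mathbf n-2g'x\,\mathbf r,\qquad x=\mathbf r\cdot\mathbf n. \tag{2}$$

Differentiating $\|\mathbf n\|=1$ three times gives

$$\mathbf n\cdot\dot{\mathbf n}=0,\qquad \|\dot{\mathbf n}\|^2=g+2g'x^2, \tag{3}$$

$$(g'+2g''x^2)\,\mathbf r\cdot\mathbf v+2g'x\,(\mathbf n\cdot\mathbf v+2\,\mathbf r\cdot\dot{\mathbf n})=0. \tag{4}$$

For planar two-body motion, these relations yield the condition $\Psi=0$ of [1], with its two signs equal.

In the derivative of Eq. (4), the coefficient of $a$ is

$$\Delta=x(3g'+2g''x^2).$$

Where $\Delta\neq0$, the thrust is therefore determined, and Eqs. (1) and (2) define the *singular flow* on the constraint set. The mass decouples and follows by a quadrature. The strict form of Robbins' condition is $\Delta>0$ [4, Theorem 1].

Arcs are always taken with $\Delta\ne0$ and $\omega:=\|\dot{\mathbf n}\|\neq0$. We do not impose the throttle bounds. Corollary 1 shows that this makes no difference to the existence of integrals.

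Direct differentiation confirms the classical integrals [14]

$$H=\mathbf v\cdot\dot{\mathbf n}+gx,\qquad \mathbf L=\mathbf r\times\dot{\mathbf n}+\mathbf n\times\mathbf v .$$

The first is proportional to the Hamiltonian, so $H=0$ when the final time is free.

To remove rotations, use the frame $\mathbf e_1=\mathbf n$, $\mathbf e_2=\dot{\mathbf n}/\omega$, $\mathbf e_3=\mathbf e_1\times\mathbf e_2$. In this frame write

$$\mathbf r=(x,q,z),\qquad \mathbf v=(v_1,v_2,v_3),\qquad \mathbf L=(\xi,\eta,\zeta).$$

Then

$$\xi=-\omega z,\qquad \eta=-v_3,\qquad \zeta=\omega x+v_2,\qquad H=\omega\zeta-2g'x^3. \tag{5}$$

The coefficient of $v_1$ in Eq. (4) is $\Delta$. Hence $(x,q,\omega,\xi,\eta,\zeta)$ determine the state up to a rotation. Define $\varphi$ by $\xi+i\eta=\sqrt{\|\mathbf L\|^2-\zeta^2}\,e^{i\varphi}$.

**Lemma 1.** *With $\kappa=2g'x\xi/\omega^3$, the singular flow satisfies*

$$\begin{gathered}\dot\omega=-2g'xq,\qquad \dot q=\zeta-2\omega x-\kappa\xi,\qquad \dot x=v_1+\omega q,\\ \dot\xi=\omega\eta,\qquad \dot\eta=\omega(\kappa\zeta-\xi),\qquad \dot\zeta=-\omega\kappa\eta .\end{gathered} \tag{6}$$

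*On a level of $(H,\|\mathbf L\|)$, the flow lies in the kernel of the closed form $\gamma=dq\wedge d\omega+d\zeta\wedge d\varphi$. Where this level is a graph $\zeta(q,\omega,\varphi)$,*

$$dq/d\varphi=\partial_\omega\zeta,\qquad d\omega/d\varphi=-\partial_q\zeta. \tag{7}$$

*Proof.* Write $\dot{\mathbf e}_2=\omega(-\mathbf e_1+\kappa\mathbf e_3)$ and $\dot{\mathbf e}_3=-\omega\kappa\mathbf e_2$. Then $\ddot{\mathbf n}=(-\omega^2,\dot\omega,\omega^2\kappa)$, and Eq. (2) gives $\dot\omega$ and $\kappa$. The other equations in (6) follow by differentiating the components of $\mathbf r$ and of the constant vector $\mathbf L$.

Next, $H=\omega\zeta+(g(u)-\omega^2)x$ with $u=x^2+q^2+\xi^2/\omega^2$. By Eq. (3), this expression is stationary in $x$, and its second derivative in $x$ is $2\Delta\ne0$. We may therefore eliminate $x$ and hold it fixed when taking first derivatives. Comparison with Eq. (6) gives

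$$\dot q=H_\omega,\qquad \dot\omega=-H_q,\qquad \dot\zeta=H_\varphi,\qquad \dot\varphi=-H_\zeta,$$

which proves the remaining claims. ∎

On planar arcs, $\xi=\eta=0$ and $\zeta$ is constant. Only one degree of freedom remains, so these arcs are integrable by quadratures for every $g$.

## 3. General Results

### 3.1 Main Statements

A circular orbit of radius $r_0$, with $\mathbf n$ tangent to it, satisfies Eqs. (1)–(4) with $a=0$. Modulo rotations, it is the point

$$x=z=v_2=v_3=0,\qquad q=\pm r_0,\qquad \omega^2=g(r_0^2),\qquad v_1=-\omega q .$$

If $g'(r_0^2)\ne0$, Eqs. (3) and (4) can be solved for $q$ and $v_2$ near this point. We call a rotation-invariant function of $(\mathbf r,\mathbf v,\mathbf n,\dot{\mathbf n})$ *meromorphic near the circular orbit* if it is a quotient of convergent power series in $(\omega,x,z,v_1,v_3)$ at this point. On the level $H=0$, the denominator is required not to vanish identically on that level.

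**Theorem 1.** *Let $g$ be analytic near $r_0^2$, with $g(r_0^2)>0$ and $g'(r_0^2)\ne0$.*

1. *Every rotation-invariant first integral of the spatial singular flow that is meromorphic near the circular orbit is functionally dependent on $H$ and $\|\mathbf L\|^2$.*

2. *On the level $H=0$, there is such an integral independent of $\|\mathbf L\|^2$ if and only if*
$$g(u)=\frac1{\alpha_1u+\alpha_0}$$
*for constants $\alpha_0$ and $\alpha_1\ne0$. In that case the potential is $\log(\alpha_1r^2+\alpha_0)/(2\alpha_1)$, and an integral is*
$$J=\alpha_1(\mathbf r\cdot\dot{\mathbf n})^2+\alpha_0\|\dot{\mathbf n}\|^2 .$$

The remaining statements concern the two-body problem. Multiplying lengths by $\varepsilon^2$ and times by $\varepsilon^3$ divides $\mathbf L$ by $\varepsilon$ and $H$ by $\varepsilon^4$. If $\mathbf L\neq\mathbf 0$, we may thus assume $\|\mathbf L\|=1$ and $H=h\in\mathbb R$. The complexified level is the threefold

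$$M_h:\quad r^2=x^2+q^2+\frac{\xi^2}{\omega^2},\quad \omega^2=\frac1{r^3}-\frac{3x^2}{r^5},\quad \omega\zeta+\frac{3x^3}{r^5}=h,\quad \xi^2+\eta^2+\zeta^2=1 .$$

It is an irreducible variety. Indeed, $(r,x,\omega)$ ranges over an irreducible surface and determines $\zeta$, while $q^2$ and $\eta^2$ are coprime squarefree quadratics in $\xi$.

Following [10], call the flow on $M_h$ *reducible* if two independent first integrals can be built from rational functions by finitely many of the following operations:

- solving an algebraic equation;
- solving an integrable linear differential system, which includes taking quadratures and exponentials;
- taking a first integral of a codimension-one foliation, that is, integrating a first-order equation.

At each step, the coefficients lie in the differential field generated by the functions already obtained.

**Theorem 2.** *For every real $h$, the two-body singular flow on $M_h$ has no nonconstant algebraic first integral and is not reducible. In particular, it is not integrable by quadratures.*

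Let $s=x/r=\cos\beta$, where $\beta$ is the thrust angle of [1]. A function of $s$ is *Liouvillian* if it is built from algebraic functions, exponentials and quadratures.

**Theorem 3.** *Consider any planar two-body singular arc with $\mathbf L\ne\mathbf 0$. Its out-of-plane variational equation, taken modulo rigid rotations, has a differential Galois group with identity component $SL_2(\mathbb C)$. Hence the only infinitesimal out-of-plane variations that are Liouvillian in $s$ are rigid rotations.*

The case $h=0$ of Theorem 3 is Lawden's spiral.

### 3.2 Main Lemmas and Corollaries

Near a circular orbit, the spatial arcs will be governed by the curves

$$3\sigma^2=\nu-\cos^2\varphi,\qquad \varphi\in\mathbb C/2\pi\mathbb Z . \tag{8}$$

For $\nu>1$, choose two closed loops on this curve, based at a real $\varphi_0$ with $\sigma>0$. The loop $c_1$ runs along $[\varphi_0,\varphi_0+2\pi]$. The loop $c_2$ encircles the two branch points $\varphi=\pm i\operatorname{arccosh}\sqrt\nu$. Set

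$$F_j(\nu)=\oint_{c_j}2\sigma^3\,d\varphi .$$

These functions extend holomorphically to nearby complex $\nu$.

**Lemma 2.** *The functions $F_1$ and $F_2$ are linearly independent solutions of*

$$\nu(\nu-1)F''-(2\nu-1)F'+\tfrac94F=0. \tag{9}$$

*Proof.* Applied to $(\nu-\cos^2\varphi)^{3/2}$, the operator in Eq. (9) gives

$$-\tfrac34\,\partial_\varphi\big[\sin\varphi\cos\varphi\,(\nu-\cos^2\varphi)^{1/2}\big],$$

whose integral over a closed loop vanishes. Collapse $c_2$ onto the imaginary segment between the branch points. Since $\sigma^2>0$ inside that segment, $F_2\ne0$. As $\nu\downarrow1$, we have $F_2\to0$, whereas $F_1$ has a positive limit. ∎

Assume the hypotheses of Theorem 1. Define $u_0(\omega)$ by $g(u_0)=\omega^2$, and put

$$q_0=\pm\sqrt{u_0},\qquad k(\omega)=\frac{g'(u_0)}{g(u_0)^2}\ne0 .$$

Introduce the scaling

$$\|\mathbf L\|=\varepsilon,\qquad H=\varepsilon^3\lambda,\qquad x=\frac{\varepsilon\sigma}{\omega},\qquad q^2=u_0-\frac{\varepsilon^2\nu}{\omega^2},\qquad \zeta=\varepsilon^3K. \tag{10}$$

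The parameters $\varepsilon$ and $\lambda$ are constant along the flow.

**Lemma 3.** *For small $\varepsilon$, continuing the singular flow along $c_j$ defines a return map $P_j$ of the section $\varphi=\varphi_0$. This map is holomorphic in $(\varepsilon,\lambda,\omega,\nu)$, and*

$$P_j=\mathrm{id}+\varepsilon Z_j+O(\varepsilon^2),\qquad Z_j=2q_0\omega^2\big(\partial_\nu I_j\,\partial_\omega-\partial_\omega I_j\,\partial_\nu\big), \tag{11}$$

*where*

$$I_1=\frac{2\pi\lambda}{\omega}+kF_1,\qquad I_2=kF_2 .$$

*Modulo rotations, the continued trajectories stay within $O(\varepsilon)$ of the circular orbit of frequency $\omega$.*

*Proof.* Under Eq. (10),

$$u-u_0=\frac{\varepsilon^2}{\omega^2}\big[\sigma^2-\nu+(1-\varepsilon^4K^2)\cos^2\varphi\big].$$

Divide the second relation in Eq. (3) by $\varepsilon^2$ and the last relation in Eq. (5) by $\varepsilon^3$. At $\varepsilon=0$ they become Eq. (8) and

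$$K=\lambda/\omega+2k\sigma^3 .$$

Where $\sigma\ne0$, and in particular along both loops, the implicit function theorem gives $\sigma$ and $K$ as holomorphic functions of $(\varepsilon,\lambda,\omega,\nu,\varphi)$.

Since $\partial\nu/\partial q=-2q\omega^2/\varepsilon^2$, Eq. (7) becomes

$$\frac{d\omega}{d\varphi}=2\varepsilon q\omega^2\,\partial_\nu K,\qquad \frac{d\nu}{d\varphi}=-2\varepsilon q\omega^2\,\partial_\omega K .$$

Integrating along $c_j$ gives Eq. (11).

Finally, $x,z,v_2,v_3$ are $O(\varepsilon)$ by Eqs. (5) and (10). Since $\dot\varphi=-\omega+O(\varepsilon)$, the quantity $v_1+\omega q=\dot x$ is also holomorphic and $O(\varepsilon)$. ∎

**Corollary 1.** *Arbitrarily close to the circular orbit, there is a nonempty open set of singular states with $0<c<1$ and $\Delta>0$. The same holds within $H=0$ and, after rescaling, within each two-body level $M_h$.*

*Proof.* Equations (1) and (2) give

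$$a=\ddot x+(4g+2ug')x-2H=\varepsilon\omega\Big[\sigma_{\varphi\varphi}+\Big(4+\frac{2ug'}g\Big)\sigma\Big]+O(\varepsilon^2).$$

If $g'<0$, take $0<\nu<1$. Then $\sigma_{\varphi\varphi}\to+\infty$ as $\sigma\uparrow0$ on the curve (8), so we fix a small $\sigma<0$. If $g'>0$, take $\nu$ large and $\sigma>0$.

In both cases the bracket and $g'\sigma$ are positive. For small $\varepsilon>0$, the thrust is positive and arbitrarily small, and $\Delta>0$. This holds uniformly for bounded $\lambda$, which includes $\lambda=0$ and $\lambda=h\varepsilon$. ∎

By analytic continuation, a meromorphic or algebraic function conserved on these admissible arcs is a first integral of the whole flow.

### 3.3 Proof of Theorem 1

Let $f$ be a first integral that is meromorphic near the circular orbit. By Lemma 3, the trajectories along both loops stay in its domain for small $\varepsilon$. Choose $\varphi_0$ so that the denominator of $f$ does not vanish identically on the section. On a suitable polydisc we then have

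$$f=\sum_{n\ge n_0}\varepsilon^nf_n(\lambda,\omega,\nu),\qquad f\circ P_j=f .$$

Suppose that $f_N$ is the first coefficient that depends on $(\omega,\nu)$. The earlier terms are invariant under $P_j$ and can be subtracted. The terms of order $\varepsilon^{N+1}$ then give

$$Z_1f_N=Z_2f_N=0 .$$

On the other hand,

$$\frac{\partial(I_1,I_2)}{\partial(\omega,\nu)}=k\left[\frac{dk}{d\omega}\,(F_1F_2'-F_1'F_2)-\frac{2\pi\lambda}{\omega^2}F_2'\right]. \tag{12}$$

By Lemma 2, neither $F_2'$ nor the Wronskian vanishes identically. Thus $Z_1$ and $Z_2$ are independent at a generic $(\lambda,\omega,\nu)$, so $f_N$ does not depend on $(\omega,\nu)$. This is a contradiction.

It follows that $f$ depends only on $(\varepsilon,\lambda)$ on an open part of the section, and hence on the open set that this part sweeps out under the flow. Therefore $df\wedge dH\wedge d\|\mathbf L\|^2\equiv0$, which proves part 1.

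Now consider $H=0$. By Eqs. (4) and (5), the lowest-order part of $H$ at the circular orbit is the quadratic form

$$-\frac{\omega}{q}\,\big[zv_3+3x(v_1+\omega q)\big].$$

It has rank four, so the germ $\{H=0\}$ is irreducible and the identity theorem applies on it. The preceding argument, with $\lambda=0$, excludes an additional integral unless Eq. (12) vanishes identically. This happens only if $k=-(1/g)'$ is constant, that is, only if $g=1/(\alpha_1u+\alpha_0)$.

Conversely, let $g$ have this form and put $Y=\mathbf r\cdot\dot{\mathbf n}$. Equation (2) gives

$$\dot Y=H-2x(g+ug'),\qquad \frac{d}{dt}\omega^2=-4g'xY .$$

Therefore

$$\dot J=2\alpha_1YH-4xY\,\frac{d}{du}\big[(\alpha_1u+\alpha_0)g\big]=2\alpha_1YH,$$

and $J$ is conserved on $H=0$. In the variables (10),

$$J=\omega^2(\alpha_1q^2+\alpha_0)=1-\alpha_1\varepsilon^2\nu,$$

so $J$ is independent of $\|\mathbf L\|$. ∎

### 3.4 Proof of Theorem 2

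We use the following result of Casale, which rests on Cartan's classification of pseudogroups. The trichotomy is proved in [10, Annexe A] and restated in [15, Theorem 5]. The last assertion comes from [10, Section 3], where reducible codimension-two foliations are shown to have Galois groupoids of linear growth. The growth in case (iii) is quadratic.

> Let $X$ be a rational vector field on a smooth irreducible algebraic threefold. Let $\alpha$ be a closed rational 1-form with $\alpha(X)=1$, and let $\gamma\ne0$ be a closed rational 2-form with $\iota_X\gamma=0$. Then one of the following holds.
>
> (i) $X$ is tangent to a codimension-one foliation defined by a 1-form with algebraic coefficients.
>
> (ii) The foliation defined by $X$ has a transverse affine structure with algebraic coefficients.
>
> (iii) The Malgrange pseudogroup of $X$ consists of all local transformations that preserve $\alpha$ and $\gamma$.
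>
> In case (iii), the foliation is not reducible.

Apply this to the smooth part of $M_h$. Take $X$ to be the singular vector field divided by $\dot\omega$, take $\alpha=d\omega$, and take $\gamma$ from Lemma 1.

Case (i) gives an algebraic line field on the section $\varphi=\varphi_0$. Case (ii) gives an algebraic torsion-free connection on it. In either case, the return maps permute the finitely many determinations of the structure. A nonconstant algebraic first integral would give case (i). It therefore suffices to exclude these two structures.

**Passage to the limit.** Put $\rho=\omega^{-1/3}$ and choose $q_0=\rho^2$. Then $k=-\frac32\rho^2$. The level $M_h$ is the rescaled image of the level $\|\mathbf L\|=\varepsilon$, $\lambda=h\varepsilon$. The rescaling fixes $\nu$ and $\varphi$ and sends $\rho$ to $\rho_*=\varepsilon\rho$. Hence, in the coordinates $(\rho,\nu)$, the return maps of $M_h$ are $\mathrm{id}+\varepsilon Z_j+O(\varepsilon^2)$, with

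$$Z_j=\rho^2F_j'\,\partial_\rho-2\rho F_j\,\partial_\nu . \tag{13}$$

These are the Hamiltonian vector fields of $\rho^2F_j(\nu)$ for the form $d\rho\wedge d\nu$.

Choose $\varphi_0$ generically. In the coordinates $(\log\rho_*,\nu)$, the slope of the line field and the Christoffel symbols are algebraic functions of $(\rho_*,\nu)$. For $\nu$ in a small disc that avoids finitely many points, they have convergent Puiseux expansions in $\rho_*$.

Substitute $\rho_*=\varepsilon\rho$, with $\rho$ in a small disc that does not contain $0$. There is an integer $N$, independent of $\varepsilon$, such that

$$P_j^N=\mathrm{id}+N\varepsilon Z_j+O(\varepsilon^2)$$

fixes every determination. Divide the invariance equation by $\varepsilon$ and let $\varepsilon\to0$. This shows that the limit of the structure, when it exists, is preserved by $Z_1$ and $Z_2$.

**Line fields.** The limit of a line field is the kernel of either $d\nu$ or $\varpi=d\rho/\rho-f(\nu)\,d\nu$.

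The first kernel is not invariant, because $\mathcal L_{Z_j}d\nu=-2\,d(\rho F_j)$ has a nonzero $d\rho$ component. For the second,

$$\mathcal L_{Z_j}\varpi=d(\rho G_j),\qquad G_j=F_j'+2fF_j .$$

This form is proportional to $\varpi$ exactly when $G_j'+fG_j=0$, that is,

$$F_j''+3fF_j'+2(f'+f^2)F_j=0,\qquad j=1,2 .$$

Since $F_1$ and $F_2$ are independent, comparison with Eq. (9) gives

$$3f=-\frac1\nu-\frac1{\nu-1},\qquad 2(f'+f^2)=\frac{9}{4\nu(\nu-1)} .$$

By the first identity, the left side of the second has the double pole $8/(9\nu^2)$. The right side has only a simple pole. Thus no line field whose slope is independent of $\rho$ is preserved by both $Z_j$, and case (i) is excluded.

**Connections.** Suppose first that the Christoffel symbols are unbounded as $\varepsilon\to0$. They then equal $\varepsilon^{-p}(T+o(1))$, where $p>0$ and $T=\rho^{-p}T_0(\nu)\ne0$.

Multiply the invariance equation by $\varepsilon^{p-1}$. The inhomogeneous term in the transformation law disappears in the limit. Hence $T$ is a symmetric vector-valued bilinear form preserved by both $Z_j$.

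If the cubic form $\det(w,T(w,w))$ is nonzero, its roots define invariant line fields. Otherwise $T(w,w)=l(w)\,w$ for a nonzero 1-form $l$, and $\ker l$ is invariant. In both cases the slope is independent of $\rho$, which has just been excluded.

Suppose next that the symbols are bounded. They then converge to a connection preserved by both $Z_j$. A vector field that preserves a connection is determined by its 1-jet at a point. Hence $Z_1$ and $Z_2$ generate a Lie algebra of dimension at most six.

However, the Poisson bracket of $\rho^2F_j$ with $\rho^nG(\nu)$ is

$$\rho^{n+1}\,(2F_jG'-nF_j'G).$$

If $n\geq2$ and $G\ne0$, this cannot vanish for both $j$, because the Wronskian of $F_1$ and $F_2$ is nonzero. The algebra therefore contains Hamiltonians of every degree $n\ge2$ in $\rho$, and it is infinite-dimensional. This excludes case (ii). ∎

### 3.5 Proof of Theorem 3

Scale the arc so that $\|\mathbf L\|=1$. Take $\mathbf e_3=\mathbf L$, allowing $\omega$ to have either sign, so that $\zeta=1$. Put

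$$y=q/r,\qquad B=\omega r^2,\qquad W=1-3s^2,\qquad D=3-5s^2,\qquad d\ell=\omega\,dt .$$

Then $y^2=1-s^2$, and Eqs. (3) and (5) place the arc on the curve

$$\mathcal C:\qquad hr^2=B+3s^3,\qquad B^2=Wr. \tag{14}$$

Equation (6) gives $\omega_\ell/\omega=3sy/W\ne0$. Differentiating Eq. (14), we obtain

$$s_\ell=-\frac{y\,(B+4s^3)}{sD}. \tag{15}$$

The function $s$ is not constant, since otherwise $B$, $r$ and $\omega$ would all be constant.

Linearizing Eq. (6) at $\xi=\eta=0$ gives the variational equation

$$\xi_{\ell\ell}+Q\,\xi=0,\qquad Q=1+\frac{3sB}{W^2}. \tag{16}$$

A Liouvillian variation of $(\mathbf r,\mathbf n)$ produces a Liouvillian $\xi=\mathbf n\cdot(\mathbf r\times\dot{\mathbf n})$. If $\xi\equiv0$, then $z$ and $\dot{\mathbf e}_3$ vanish to first order, so the variation is a rigid rotation. A second-order equation whose Galois group contains $SL_2$ has no nonzero Liouvillian solution [16]. It therefore remains to compute the group.

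When Eq. (16) is written in the variable $s$, only $y^2$ appears, so its coefficients are rational on $\mathcal C$. For $h=0$, this curve is parametrized by $s$. For $h\ne0$, the relation $(hr^2-3s^3)^2=Wr$ shows that $r\asymp s^{3/2}$ and $B\asymp s^{7/4}$ at infinity. The four sheets of $\mathcal C$ thus meet in a single place at infinity, where $s,r,B$ have poles of orders $4,6,7$. In both cases $\mathcal C$ is irreducible.

Let $\mathcal G$ be the Galois group over $\mathbb C(\mathcal C)$, and let $\mathcal G^\circ$ be its identity component. The Wronskian is proportional to $d\ell/ds$, whose square is rational. Hence $\det\mathcal G\subset\{\pm1\}$.

**Step 1: reduction to a torus.** At the point $O=\{s=r=B=0\}$, the function $s$ is a local parameter, and

$$\begin{gathered}B=-3s^3+O(s^{12}),\qquad Wr=9s^6+O(s^{15}),\\ s_\ell=-\frac{ys^2}{D}\big(1+O(s^9)\big),\qquad Q=1-\frac{9s^4}{W^2}+O(s^{13}).\end{gathered} \tag{17}$$

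This is an irregular singular point with exponential factors $e^{\pm3i/s}$. The Galois group contains the corresponding exponential torus [16, Chapter 3]. Therefore $\mathcal G^\circ$ is a maximal torus, a Borel subgroup, or $SL_2$.

In the Borel case there would be exactly one invariant line of solutions. The Riccati equation for $\xi_s/\xi$ would then have exactly one rational solution, and its expansion at $O$ would begin with $\pm3i/s^2$. But the curve, the point $O$ and the equation are real, so complex conjugation would give a second rational solution.

Suppose from now on that $\mathcal G^\circ$ is a torus. If $h=0$, then at infinity $s_\ell=\pm\frac i5s\,(1+O(s^{-2}))$ and $Q=O(s^{-2})$. Both exponents are zero, so the local monodromy is a nontrivial unipotent element. Such an element lies in $\mathcal G^\circ$, which is a contradiction.

Let $h\neq0$, and let $\xi_1,\xi_2$ span the eigenlines of the torus. The group $\mathcal G$ permutes these lines. Hence, with $\Phi=\xi_1\xi_2$, the function $\Theta=\Phi^2$ is rational on $\mathcal C$. Moreover,

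$$\Phi_{\ell\ell\ell}+4Q\,\Phi_\ell+2Q_\ell\,\Phi=0. \tag{18}$$

**Step 2: the expansion at $O$.** Write Eq. (18) as

$$4Q\Phi_s+2Q_s\Phi+(\Phi_{\ell\ell})_s=0 .$$

The operator $\partial_\ell^2$ raises the order in $s$ by at least two. The leading exponent of $\Phi$ is therefore zero, and the later coefficients are determined recursively. The coefficients $s_\ell$ and $Q$ are even in $s$, up to the errors shown in Eq. (17). Consequently, *$\Theta$ is holomorphic at $O$ and has no odd term of degree at most nine.*

**Step 3: $\Theta$ has no finite pole.** Put $b=B/s^3$. Equations (14) and (15) give

$$hs^9b^4=W^2(b+3),\qquad d\ell=-\frac{D\,ds}{ys^2(b+4)}=\frac{W\,db}{ys\,b(b+3)}. \tag{19}$$

Work on the normalization of $\mathcal C$, with $y$ adjoined. Wherever $d\ell$ and $Q$ are holomorphic, so are the solutions of Eq. (16).

By Eq. (15), this covers the places over $s=0$ other than $O$, since $B\neq0$ there. If $sW\ne0$, then $b\ne0,-3$, and $ds/y$ is holomorphic. One of the two expressions in Eq. (19) then shows that $d\ell$ is holomorphic, unless both $y=0$ and $b=-4$. Two cases remain.

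- If $W=0$, then $r\ne0$ and $B$ is a local parameter. The form $d\ell$ has a simple zero, and $Q=O(B^{-3})$. The point is regular singular with exponents $0$ and $2$, so all solutions are bounded.

- If $y=0$ and $b=-4$, then $Q=-2$. Equation (19) gives $y^2\sim(b+4)^2/4$ and $d\ell\sim\pm\,db/(b+4)$. The exponents of Eq. (18) are $0$ and $\pm2\sqrt2$. Since $\Phi$ is algebraic, its exponent is $0$.

**Step 4: the expansion at infinity.** Let $\tau$ be a local parameter at infinity. The function $b$ vanishes to order five there, and

$$\partial_\ell=\pm i\,b\,(1+b/3)\big(1+O(\tau^8)\big)\partial_b,\qquad Q=1+\frac b3\big(1+O(\tau^8)\big).$$

Without the error terms, $1/b$ solves Eq. (16) exactly. The exponents in $\tau$ are $\pm5$. The Frobenius method therefore gives

$$\xi_j=C_j/b+O(\tau^3),$$

with $\xi_j=O(\tau^5)$ if $C_j=0$.

If $C_1C_2=0$, then $\Theta$ has no poles and is constant. Equation (18) would then force $Q$ to be constant, contrary to Eq. (17). Hence $\Theta$ is a nonzero multiple of $b^{-4}(1+O(\tau^8))$. By Eq. (19),

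$$b^{-4}=\frac h{27}\,s^5\big(1-b/3+O(\tau^8)\big).$$

After normalization we obtain

$$\Theta=s^5-\tfrac13s^2B+\Theta_1, \tag{20}$$

where $\Theta_1$ has no finite pole and has a pole of order at most $12$ at infinity.

**Step 5: the contradiction.** The coordinate ring of $\mathcal C$ is free over $\mathbb C[s]$ with basis $1,r,B,rB$. The pole orders $0,6,7,13$ of these elements are distinct modulo four. If the affine curve is smooth, it follows that

$$\Theta_1\in\operatorname{span}\{1,\ s,\ s^2,\ s^3,\ r,\ sr,\ B\}. \tag{21}$$

By Eq. (17), none of these seven functions has an $s^5$ term at $O$. However, $s^5-\frac13s^2B=2s^5+O(s^{14})$. Thus $\Theta$ has a nonzero $s^5$ term, which contradicts Step 2.

It remains to prove Eq. (21) when $\mathcal C$ is singular. The Jacobian of Eq. (14) drops rank only where $s^2=3/5$ and $b=-4$. By Eq. (19), for a given $h$ there is at most one such point, say over $s=s_*$. It is an ordinary node, and $s-s_*$ is a local parameter on each branch. The fiber over $s_*$ is

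$$(b+4)^2(b^2-8b+48)=0 .$$

Put $d=s_*^3$ and

$$E=r(B-4d)-20d^2B-240d^3 .$$

On this fiber, $E=-\frac54d^3(b+4)(b^2-8b+48)$, which vanishes at every point. Thus $E/(s-s_*)$ has no finite pole. Its pole at infinity has order nine, so it does not belong to the coordinate ring. Normalizing a node enlarges that ring by exactly one dimension. Hence this is the only function that must be added to the list in Eq. (21).

Now consider the coefficient of $s^9$ in $W\Theta$ at $O$. It vanishes by Step 2. By Eq. (17), it receives no contribution from $s^5-\frac13s^2B$ or from the seven functions in Eq. (21). On the other hand, $WE=\Pi(s)+O(s^{12})$, where

$$\Pi(s)=-27s^9-36ds^6+(1-3s^2)(60d^2s^3-240d^3).$$

The coefficient of $s^9$ in $WE/(s-s_*)$ is therefore

$$-\Pi(s_*)/s_*^{10}=-81d^3/s_*^{10}\neq0 .$$

The additional function cannot occur in $\Theta_1$. So Eq. (21) holds, and the contradiction follows as before. We conclude that $\mathcal G^\circ=SL_2(\mathbb C)$. ∎

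### 3.6 Summary of the Theoretical Results

1. Near a circular orbit with $g'\neq0$, spatial singular arcs have two return maps, generated by the periods of the elliptic curves (8). Their independence excludes any additional meromorphic rotation-invariant integral. On $H=0$ this independence fails only for logarithmic potentials, which have the exact integral $J$.

2. In the two-body problem with $\mathbf L\ne\mathbf 0$, the same maps exclude reduction to linear and first-order equations on every level of the classical integrals.

3. Along each planar two-body arc with $\mathbf L\ne\mathbf 0$, whatever its eccentricity, the linear equation (16) for a small tilt has no nonzero Liouvillian solution.

## 4. Conclusions

The solvability of two-body singular arcs by quadratures is a property of planar motion, and it does not persist at small inclination. Pointwise formulas for the throttle, such as those of [1], still exist in space, and particular spatial arcs may still be explicit. What cannot be obtained is a general integration by quadratures. These results concern the integration of the necessary conditions and do not decide which arcs are optimal. Whether the real singular flow has chaotic invariant sets is left open.
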